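\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\asthead}{\mathrel{\ast\!\!\rightarrow}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Uset}{\mathbf{U}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Sel}{\mathbf{S}}
\newcommand{\Opt}{\mathbf{O}}
\newcommand{\Par}{\mathbf{P}}
\newcommand{\Col}{\mathbf{C}}
\newcommand{\forb}{\mathbf{forb}}
\newcommand{\vancs}{\mathbf{vancs}}
\newcommand{\an}{\mathit{an}}
\newcommand{\des}{\mathit{des}}
\newcommand{\pa}{\mathit{pa}}
\newcommand{\spo}{\mathit{sp}}

\newtheorem{assum}{Assumptions}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
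\newtheorem{lem}{Lemma}
\newtheorem{applem}{Lemma}[section]

\title{A short proof of the graphical conditions for optimal adjustment sets
in causal models with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The question of when one adjustment set is best for all distributions consistent
with a causal graph with hidden and conditioned variables is revisited. Runge
[Advances in Neural Information Processing Systems 34, 2021] showed that a set
which always maximizes the adjustment information exists exactly when two
graphical conditions hold, and that his O-set is then such a set. Here this
theorem is derived in full from one operation, which replaces an adjustment set
by the Markov blanket of the effect variable within an ancestral set. The
operation is monotone, preserves validity, and never lowers the adjustment
information. Sufficiency then follows from two set inclusions and one separation.
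Necessity follows by testing an optimal set on two kinds of subgraphs. No
classification of paths and no case distinction on the optimal set is needed.
Beyond elementary properties of mutual information, the only result quoted
without proof is the generic faithfulness of linear Gaussian models.
\end{abstract}

\section{Introduction}

A causal effect that can be estimated by covariate adjustment usually admits many
valid adjustment sets, all of which can be read off the causal graph
\citep{shpitser,perkovic}. They identify the same effect with different
precision, and one would like the graph alone to single out the best. In
\textbf{previous work} without hidden variables, such a set was found by
\citet{henckel} for linear models, shown to be non-parametrically optimal by
\citet{rotnitzky}, and described through a latent projection by \citet{witte}.
With hidden variables a best set need not exist. \citet{smucler} (SSR22 below)
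gave a sufficient condition for existence. \citet[Thm.~3]{runge} (R21) gave
necessary and sufficient conditions, ranking sets by their adjustment
information. His proof uses a pairwise comparison lemma, seven further lemmas
built on a list of ten path motifs, and four cases for necessity. Recently
\citet{kim} (K26) proved that the same conditions govern the non-parametric
variance, also for joint interventions, and that the variance and the adjustment
information select the same optimal sets. Their setting has finite-valued
treatments, no conditioned variables, and no faithfulness requirement.

The \textbf{contribution} of this paper is a short proof of the theorem of R21 in
its original generality. We attach to \emph{every} adjustment set $\Z$ a boundary
$\partial\Z$, defined without reference to the O-set. One lemma shows, in any
graph, that the boundary of a valid set is valid and at least as good. The O-set
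is itself a boundary, so the same lemma gives its validity. The first optimality
condition says that the boundaries of valid sets all lie inside the O-set. The
second makes all of them equally informative about the cause.

Several \textbf{ingredients are borrowed}. The boundary is the Markov blanket of
\citet{richardson}, taken in a graph that combines the forbidden projection of
\citet{witte} with the proper back-door graph of \citet{zander}. The smallest
boundary is essentially the set of SSR22, and comparing two sets through a pair of
separations goes back to \citet{henckel}. Testing optimality by letting links
vanish is an idea of R21. The reformulation~\eqref{eq:sep} of the second
condition is due to K26 (Lem.~17). The two constraints that we derive for an
optimal set have counterparts in their Thm.~2.

The \textbf{difference from K26}, judged from the proof outlines in their main
text, is as follows. They also move from $\Z$ to the O-set through an
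intermediate set, but theirs depends on both, and the separation that justifies
the move has to be derived from the first condition. Ours holds unconditionally.
For necessity they first reduce the problem to the O-set in three cases and then
defeat that set once for each condition. We read both conditions directly off an
arbitrary optimal set, and no distribution has to be constructed by hand.

\subsection{Preliminaries and problem setting}

The notation is that of R21, and graph terminology is recalled in
Appendix~\ref{app:prelim}. Let $\G$ be an acyclic directed mixed graph (ADMG) on
a finite set $\V$, with a cause $X$, an effect $Y\neq X$, and conditioned
variables $\Sel$. Juxtaposition denotes union and $\ci$ denotes m-separation in
$\G$. The mediators $\M$ are the inner nodes of the directed paths from $X$ to
$Y$. Put
\[
\forb=X\cup\des(Y\M),\qquad
\vancs=\an(XY\Sel)\setminus\forb,\qquad
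\Par=\pa(Y\M)\setminus\forb .
\]
A \emph{candidate set} is a set $\Z\supseteq\Sel$ that is disjoint from $\forb$.
It is \emph{valid} if it blocks every non-causal path from $X$ to $Y$. Requiring
$\Z\supseteq\Sel$ is only a convention: $\Sel$ is always conditioned on, so a set
$\Z$ of R21 is our $\Z\Sel$.

\begin{assum}[Setting]\label{ass}
There is a directed path from $X$ to $Y$, the set $\Sel$ is disjoint from
$\forb$, and a valid set exists. The distributions called consistent with $\G$
are those of causal models on $\G$ that are Markov and faithful to $\G$ and have
a non-zero effect of $X$ on $Y$.
\end{assum}

\section{Optimal adjustment sets}

\subsection{Information-theoretic characterization}

We write $I$ for conditional mutual information and use only its non-negativity,
the chain rule, and the fact that it vanishes exactly under conditional
independence.

\begin{defn}[Adjustment information and optimality, R21]
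The adjustment information of $\Z$ is
$J_\Z=I_{\Z;Y|X\Sel}-I_{X;\Z|\Sel}$. A valid set $\Z^*$ is \emph{optimal} if
$J_{\Z^*}\ge J_\Z$ for every valid $\Z$ and every consistent distribution for
which both sides are defined. \emph{Graphical optimality} means that an optimal
set exists.
\end{defn}

All candidate sets lie in $\Uset=\V\setminus\des(Y\M)$, which contains $X$ and is
closed under taking ancestors. The \emph{reduced graph} $\Hg$ has the nodes
$\Uset Y$ and the following edges: those of $\G$ within $\Uset$, an edge
$P\to Y$ for each $P\in\Par$, and an edge $V\bi Y$ for each
$V\in\Uset\cap\spo(Y\M)$. In particular, it has no edge $X\to Y$. A candidate set
is valid exactly when it separates $X$ from $Y$ in $\Hg$ (Lemma~\ref{lem:red}).

For a candidate set $\Z$ let
\begin{equation}\label{eq:closure}
\overline\Z=\an(XY\Z)\cap\Uset=\an(X\Par\Z).
\end{equation}
The two expressions agree because a directed path from $\Uset$ to $Y$ leaves
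$\Uset$ at $X$ or at a node of $\Par$. Thus $\overline\Z Y$ is the set of
ancestors of $XY\Z$ in $\Hg$, and $\overline\Sel=X\cup\vancs$.

\begin{defn}[Chains and boundary]
A \emph{chain} from $V\in\Uset$ is a path in $\Hg$ from $V$ to $Y$ all of whose
inner nodes are colliders, that is,
\[
V\asthead Y\qquad\text{or}\qquad V\asthead C_k\bi\cdots\bi C_1\bi Y .
\]
Its \emph{members} are its nodes other than $Y$, and it \emph{lies in} a set if
all its members do. The \emph{boundary} $\partial\Z$ of a candidate set $\Z$
consists of $\Sel$ and the members of all chains that lie in $\overline\Z$.
\end{defn}

Each member of a chain starts a chain of its own, namely the part between it and
$Y$. Clearly $\Par\Sel\subseteq\partial\Z\subseteq\overline\Z$, and $\partial\Z$
grows with $\Z$. The smallest boundary is therefore
\[
\B=\partial\Sel .
\]

\begin{lem}[Passing to the boundary]\label{lem:bd}
Let $\Z$ be a candidate set.
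\begin{enumerate}
\item[(a)] If $X\notin\partial\Z$, then $\partial\Z$ is valid and
$Y\ci\Z\setminus\partial\Z\mid X\cup\partial\Z$.
\item[(b)] If $\Z$ is valid, then $X\notin\partial\Z$ and
$X\ci\partial\Z\setminus\Z\mid\Z$.
\end{enumerate}
Consequently, for valid $\Z$ and every distribution that is Markov to $\G$,
\begin{equation}\label{eq:improve}
I_{\Z;Y|X\Sel}\le I_{\partial\Z;Y|X\Sel}
\qquad\text{and}\qquad
I_{X;\Z|\Sel}\ge I_{X;\partial\Z|\Sel}.
\end{equation}
\end{lem}

\subsection{Definition of O-set}

The nodes that R21 (Def.~3) admits on collider paths form the candidate set
\[
\T=\vancs\cup\{V\in\Uset\setminus\overline\Sel:\ V\ci X\mid\vancs\}.
\]

\begin{defn}[O-set, R21]
Let $\Col$ be the set of nodes $C_i$ on paths $W\bi C_1\bi\cdots\bi C_k$ with
$W\in Y\M$ and $C_1,\dots,C_k\in\T$. The O-set is
$\Opt=\Opt(X,Y,\Sel)=\Par\cup\Col\cup\pa(\Col)$.
\end{defn}

The next statement contains Thm.~1 of R21.

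\begin{thm}[The O-set is a valid boundary]\label{thm:valid}
Under Assumptions~\ref{ass}, $\Opt\Sel=\partial\T\subseteq\T$ and
$\B\subseteq\vancs$, and both $\Opt\Sel$ and $\B$ are valid.
\end{thm}

\subsection{Graphical optimality}

By~\eqref{eq:improve}, the O-set only has to compete with boundaries of valid
sets. It beats them all if
\begin{align}
&\partial\Z\subseteq\Opt\Sel\quad\text{for every valid }\Z,\label{eq:incl}\\
&X\ci\Opt\setminus\B\mid\B .\label{eq:sep}
\end{align}
Three examples, modelled on Examples D--F of R21, illustrate these requirements.
Each has $\Sel=\emptyset$ and an edge $X\to Y$, and in each $\B=\emptyset$.

\textbf{Example A.} Add $X\bi Z_1\bi Z_2\bi Y$. The valid sets are $\emptyset$,
$Z_1$ and $\Opt=Z_2$, with boundaries $\emptyset$, $\emptyset$ and $Z_2$. Both
requirements hold, and $J_{Z_1}\le J_\emptyset\le J_{Z_2}$.

\textbf{Example B.} Add $X\leftarrow Z_1\to Z_2\bi Y$. Here $\Opt=Z_1Z_2$ is
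connected to $X$, so~\eqref{eq:sep} fails.

\textbf{Example C.} Add $X\to Z_1\to Z_2\bi Y$. Here $\Opt=\emptyset$, while the
valid set $Z_1Z_2$ is its own boundary, so~\eqref{eq:incl} fails.

The last two graphs lack an optimal set for the same reason. Such a set would
have to contain the chain $Z_1\to Z_2\bi Y$ and also be independent of $X$. The
general proof of necessity is this argument.

\begin{thm}[Graphical conditions for optimality; R21, Thm.~3]\label{thm:main}
Under Assumptions~\ref{ass}, let
$\mathbf N=\spo(Y\M\Col)\setminus(\forb\,\Opt\Sel)$ and consider two conditions.
\begin{enumerate}
\item[(I)] For each path $N\bi\cdots\bi W$ of bidirected edges from
$N\in\mathbf N$ to $W\in Y\M$ whose set $\pi$ of inner nodes (possibly empty)
lies in $\Col$, the set $\Opt_\pi=\Opt(X,Y,\Sel N\pi)$, taken together with
$\Sel$, is not valid.
\item[(II)] Each $E\in\Opt\setminus\Par$ that is m-connected to $X$ given
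$\Sel\cup(\Opt\setminus\{E\})$ is joined to some $W\in Y\M$ by an edge $E\bi W$
or by a path $E\asthead C\bi\cdots\bi W$ whose inner nodes are colliders in
$\Col\cap\vancs$.
\end{enumerate}
The following are equivalent: (a)~graphical optimality holds; (b)~$\Opt\Sel$ is
optimal; (c)~(I) and (II) hold; (d)~there is only one valid set, or (I) and (II)
hold.
\end{thm}

Two remarks on reading the conditions are in order. In (I), the nodes $N\pi$ are
valid ancestors relative to $\Sel N\pi$, so $N\pi\subseteq\Opt_\pi$. Hence it
does not matter whether $\Opt_\pi$ is taken together with $\Sel$ or with
$\Sel N\pi$. In (II), the nodes of $\Sel$ remain conditioned on and so are not
m-connected to $X$. The condition thus concerns only $E\notin\Sel$.

\section{Discussion and Conclusions}

The \textbf{proof}, given in Appendix~\ref{app:proofs}, treats the two terms of
the adjustment information separately. Among valid sets, $\B$ always carries the
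least information about $X$, and (II) lets the O-set tie with it. Under (I), the
O-set carries the most information about $Y$. Sufficiency uses only the Markov
property, and necessity uses only faithful linear Gaussian models with a non-zero
effect. The theorem therefore holds for every class of distributions between
these two. The equivalence of (c) and (d) shows that the clause of R21 about a
unique valid set can be dropped.

The \textbf{scope} is that of R21: a single cause, and optimality in the sense of
adjustment information. Consequences for estimation variance are as described
there. For non-parametric variances, joint interventions, and the complexity of
checking (I), see K26.

\appendix

\section{Problem setting and preliminaries}\label{app:prelim}

\subsection{Graph terminology}

Parents, spouses, ancestors and descendants are denoted $\pa$, $\spo$, $\an$ and
$\des$. Every node is its own ancestor and descendant, and $\asthead$ stands for
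$\to$ or $\bi$. A \emph{walk} may repeat nodes and edges, whereas a \emph{path}
has distinct nodes. A path from $X$ to $Y$ is \emph{causal} if it is directed
from $X$ to $Y$. An inner occurrence of a node on a walk is a \emph{collider} if
both adjacent edges have an arrowhead there, and a \emph{non-collider} otherwise.
A path between nodes outside $\Q$ is \emph{open} given $\Q$ if its non-colliders
are outside $\Q$ and its colliders are in $\an(\Q)$. Otherwise it is
\emph{blocked}. Two sets are \emph{m-connected} given $\Q$ if an open path joins
them, and \emph{m-separated} otherwise. A distribution is \emph{Markov} if
m-separation implies conditional independence, and \emph{faithful} if the
converse holds. Following arrows forward along a walk shows:
\begin{equation}\label{eq:anc}
\text{every non-collider of a walk is an ancestor of a collider or of an end
node.}
\end{equation}

\subsection{Standard facts}

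The first two lemmas are standard; compare \citet{rs} for the first, and
\citet{zander} and \citet{witte} for the second. We include their proofs for
completeness.

\begin{applem}[Walks]\label{lem:walk}
In any ADMG, let distinct nodes $V,V'\notin\Q$ be joined by a walk whose
non-colliders are outside $\Q$ and whose colliders are in $\an(VV'\Q)$. Then $V$
and $V'$ are m-connected given $\Q$.
\end{applem}

\begin{proof}
A collider outside $\an(\Q)$ has a directed path to an end node, and this path
avoids $\Q$. Substituting it for the part of the walk between the collider and
that end lowers the number of colliders. So there is a walk with non-colliders
outside $\Q$ and colliders in $\an(\Q)$. Take a shortest one.

Suppose a node $D$ occurs twice, and cut out the stretch between two of its
occurrences. If $D$ becomes a non-collider, then one of the two occurrences was a
non-collider, so $D\notin\Q$. If $D$ becomes a collider, then either the first
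occurrence was a collider, or the stretch began with $D\to$ and, by acyclicity,
led along directed edges to a collider. Either way $D\in\an(\Q)$. This
contradicts minimality, so the walk is an open path.
\end{proof}

\begin{applem}[Reduced graph]\label{lem:red}
Let $\Q\subseteq\Uset$ and $V\in\Uset\setminus\Q$.
\begin{enumerate}
\item[(a)] The open paths given $\Q$ between nodes of $\Uset$ stay in $\Uset$ and
are the same in $\G$ and $\Hg$.
\item[(b)] If $\Q$ is a candidate set, it is valid if and only if it separates
$X$ from $Y$ in $\Hg$.
\item[(c)] If $X\in\Q$ and $\Q$ separates $V$ from $Y$ in $\Hg$, it also does so
in $\G$.
\end{enumerate}
\end{applem}

\begin{proof}
In both graphs $\an(\Q)$ is the same subset of $\Uset$, and every edge leaving
$\Uset$ has an arrowhead at its outer end. An open path has no collider outside
$\Uset$. Once it leaves $\Uset$, it therefore follows directed edges and never
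returns. This gives (a).

It also shows that an open path from $V$ to $Y$ in $\G$ consists of a path in
$\Uset$ followed by $V'\asthead W\to\cdots\to Y$ with $W\in Y\M$, possibly
$W=Y$. Unless the exit edge is $X\to W$, replacing this final part by
$V'\asthead Y$ gives an open path in $\Hg$. Every open path from $V$ to $Y$ in
$\Hg$ arises in this way. For $V=X$, the paths with exit edge $X\to W$ are
exactly the causal ones, which gives (b). For $X\in\Q$ such paths are blocked,
which gives (c).
\end{proof}

We quote one result \citep[Ch.~3, in particular Thm.~3.2]{sgs}. Consider the
linear structural equation models on a directed acyclic graph with independent
Gaussian noise, parametrized by real edge coefficients and positive noise
variances. All of them are Markov, and Lebesgue-almost all are faithful. The same
then holds for an ADMG if each bidirected edge is represented by a hidden common
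parent of its own, since this leaves the separations among observed nodes
unchanged.

\begin{applem}[Deleting edges]\label{lem:del}
Let $\Z^*$ be optimal and let $\G'$ arise from $\G$ by deleting edges. There is a
non-degenerate Gaussian distribution, Markov and faithful to $\G'$, under which
$J_{\Z^*}\ge J_\Z$ for all $\Z$ that are valid in $\G$.
\end{applem}

\begin{proof}
In the linear Gaussian models on $\G$, the effect of $X$ on $Y$ given $\Sel$ is a
rational function of the parameters. It is non-zero when exactly the
coefficients along one causal path are non-zero. Hence almost all parameters give
a faithful model with a non-zero effect, and there $J_{\Z^*}\ge J_\Z$. The
covariance matrix is positive definite for all parameters, so both sides are
continuous and the inequality holds everywhere. Now set the coefficients of the
deleted edges to zero and choose the other parameters to be faithful to $\G'$.
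\end{proof}

\section{Proofs}\label{app:proofs}

By Lemma~\ref{lem:red} we may work with paths and walks in $\Hg$, and we do so
unless stated otherwise.

\subsection{Proof of Lemma~\ref{lem:bd}}

(a) Let $\partial\Z\subseteq\Q\subseteq\overline\Z$ and
$V\in\overline\Z\setminus\Q$, and suppose a path from $Y$ to $V$ is open given
$\Q$. By~\eqref{eq:anc}, its nodes are in $\overline\Z Y$. Follow it from $Y$ to
the first non-collider, or to $V$ if there is none. The part traversed is a chain
in $\overline\Z$, so the node reached is in $\partial\Z\subseteq\Q$. This is
impossible both for a non-collider and for $V$. Hence $\Q$ separates $Y$ from
$\overline\Z\setminus\Q$ in $\Hg$. Taking $\Q=\partial\Z$ gives validity, and
taking $\Q=X\cup\partial\Z$ gives the stated separation.

(b) As $\Z$ is valid, Lemma~\ref{lem:walk} excludes every walk from $X$ to $Y$
with non-colliders outside $\Z$ and colliders in $\overline\Z$. A chain from $X$
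in $\overline\Z$ would be such a walk, so $X\notin\partial\Z$. Each
$E\in\partial\Z\setminus\Z$ starts a chain in $\overline\Z$. An open path from
$X$ to $E$ given $\Z$, followed by this chain, would also be such a walk, because
$E\in\overline\Z\setminus\Z$ is allowed both as a collider and as a non-collider.

Finally, for valid $\Z$ the two separations and the chain rule give
\[
I_{\Z;Y|X\Sel}\le I_{\Z\cup\partial\Z;Y|X\Sel}=I_{\partial\Z;Y|X\Sel},
\qquad
I_{X;\partial\Z|\Sel}\le I_{X;\Z\cup\partial\Z|\Sel}=I_{X;\Z|\Sel},
\]
which is~\eqref{eq:improve}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:valid}}

Some valid $\Z$ exists, and $\B\subseteq\partial\Z$. By Lemma~\ref{lem:bd},
$X\notin\B$, so $\B$ is valid and
$\B\subseteq\overline\Sel\setminus\{X\}=\vancs$.

Next, $\overline\T=\T X$. Since $\overline\Sel\subseteq\T X$, it suffices to show
that a parent $V'$ of a node $V\in\T\setminus\vancs$ is in $\T X$. Otherwise
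there is an open path from $X$ to $V'$ given $\vancs$. Appending $V'\to V$ and
applying Lemma~\ref{lem:walk} contradicts $V\ci X\mid\vancs$.

Suppose a chain from $X$ lies in $\T X$. It does not lie in $\overline\Sel$,
because $X\notin\B$. Its first member outside $\overline\Sel$ is joined to $X$
through colliders in $\vancs$ only, contrary to the definition of $\T$. So
$X\notin\partial\T$. Hence $\partial\T\subseteq\T$, and $\partial\T$ is valid by
Lemma~\ref{lem:bd}(a).

The chains in $\overline\T$ thus lie in $\T$. Those that begin with a bidirected
edge start exactly at the nodes of $\Col$, and the others start in
$\Par\cup\pa(\Col)$. Conversely, $\Par\subseteq\partial\T$. A parent of
$C\in\Col$ is in $\overline\T$, and it either belongs to a bidirected chain from
$C$ in $\T$ or extends that chain. Therefore $\partial\T=\Opt\Sel$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

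The implications (b)$\Rightarrow$(a) and (c)$\Rightarrow$(d) are trivial, and a
sole valid set is optimal. It remains to prove (c)$\Rightarrow$(b) and
(a)$\Rightarrow$(c).

\medskip\noindent\textbf{Sufficiency, (c)$\Rightarrow$(b).}

\emph{Condition (I) implies~\eqref{eq:incl}.} Let $\Z$ be valid. A chain in
$\overline\Z$ lies in the valid set $\partial\Z$, and we must show that it lies
in $\T$. If not, let $N$ be its member outside $\T$ that is closest to $Y$. The
members $\pi$ between $N$ and $Y$ are in $\T$, hence in $\Col$. Since
$N\notin\T X=\overline\T$, the node $N$ is not a parent of the next node towards
$Y$, so the edge between them is bidirected. Also $N\notin\forb$ and
$N\notin\Opt\Sel\subseteq\T$, so $N\in\mathbf N$. The valid set $\partial\Z$
contains $\Sel N\pi$. Theorem~\ref{thm:valid} therefore applies with $\Sel N\pi$
in place of $\Sel$ and shows that $\Opt_\pi\Sel$ is valid, contrary to (I).

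\emph{Condition (II) implies~\eqref{eq:sep}.} Otherwise take a shortest path from
$X$ to $\Opt\setminus\B$ that is open given $\B$, and call its end $E$. Note that
$E\notin\Par\Sel$. The non-colliders of the path are outside $\B$ by openness and
outside $\Opt\setminus\B$ by minimality, so they are outside $\Opt\Sel$. Its
colliders are in $\an(\B)\subseteq\overline\Sel$. In particular, the path is open
given $\Sel\cup(\Opt\setminus\{E\})\supseteq\B$, and (II) provides a chain from
$E$ with colliders in $\vancs$. As $E\notin\B$, this forces
$E\notin\overline\Sel$.

Join the path and the chain into a walk from $X$ to $Y$. All its colliders other
than $E$ are in $\overline\Sel$, so by~\eqref{eq:anc} $E$ is a collider too. The
walk thus has no non-collider in $\Opt\Sel$, and all its colliders are ancestors
of $XY\Opt\Sel$. By Lemma~\ref{lem:walk}, this contradicts the validity of
$\Opt\Sel$.

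\emph{Conclusion.} For valid $\Z$ we now have
$\B\subseteq\partial\Z\subseteq\Opt\Sel$. With~\eqref{eq:improve}
and~\eqref{eq:sep} this gives
\[
I_{\Z;Y|X\Sel}\le I_{\partial\Z;Y|X\Sel}\le I_{\Opt;Y|X\Sel},
\qquad
I_{X;\Z|\Sel}\ge I_{X;\partial\Z|\Sel}\ge I_{X;\B|\Sel}=I_{X;\Opt|\Sel}.
\]
Subtracting yields $J_\Z\le J_{\Opt\Sel}$.

\medskip\noindent\textbf{Necessity, (a)$\Rightarrow$(c).} Let $\Z^*$ be optimal.

\emph{First test: a chain that lies in a valid set $\Z$ also lies in $\Z^*$.}
Otherwise let $V$ be its member outside $\Z^*$ that is closest to $Y$, and let
$\pi\subseteq\Z\cap\Z^*$ be the members between $V$ and $Y$. In $\G$, the chain
from $V$ corresponds to a path that runs through the colliders $\pi$ to some
$W\in Y\M$ and continues $W\to\cdots\to Y$. Apply Lemma~\ref{lem:del}, keeping
only the edges of this path. All nodes off the path, among them $X$, are then
isolated. The path meets $\Z$ in $V\pi$ and $\Z^*$ in $\pi$, and it is open given
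$\pi$. Hence $J_\Z-J_{\Z^*}=I_{V;Y|\pi}>0$, a contradiction.

The chains that make up $\partial\T$ lie in the valid set $\partial\T=\Opt\Sel$.
So $\B\subseteq\Opt\Sel\subseteq\Z^*$.

\emph{Second test.} Apply Lemma~\ref{lem:del}, keeping only the edges within
$\Uset$. Now $Y$ is isolated, so
$0\ge J_\B-J_{\Z^*}=I_{X;\Z^*\setminus\B|\B}$. The chain rule, faithfulness to
this subgraph, and Lemma~\ref{lem:red}(a) give
\begin{equation}\label{eq:test}
X\ci V\mid\Q\qquad\text{whenever }\B\subseteq\Q\subseteq\Z^*
\text{ and }V\in\Z^*\setminus\Q .
\end{equation}

\emph{Condition (II) holds.} Let $E$ be as in (II). Then $E\in\B$, since
otherwise~\eqref{eq:test} would apply with $\Q=\Sel\cup(\Opt\setminus\{E\})$. As
$E\notin\Sel$, it starts a chain that lies in $\B\subseteq\vancs$. The inner
nodes of this chain are then in $\Col\cap\vancs$, and the chain is not the single
edge $E\to Y$ because $E\notin\Par$. Read in $\G$, it is the required edge or
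path.

\emph{Condition (I) holds.} Suppose $\Opt_\pi\Sel$ is valid for a path from $N$
as in (I). This set contains $N\pi$, so $N\in\Z^*$ by the first test. Moreover
$N\notin\T$, since otherwise the path would put $N$ into $\Col$. Hence
$N\notin\B$, and some path from $X$ to $N$ is open given $\vancs$. Its
non-colliders are outside $\B\subseteq\vancs$. By~\eqref{eq:closure}, its
colliders are in $\overline\Sel=\an(X\Par\Sel)\subseteq\an(X\B)$. By
Lemma~\ref{lem:walk}, $X$ and $N$ are m-connected given $\B$, which
contradicts~\eqref{eq:test}. \hfill$\square$

\end{document}
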